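# Hiding a Transition and Its Consequences: Tight Rates for Private Policy Evaluation with Linear and Nonlinear Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private temporal difference learning (Zhao et al., 2022) hides one transition of a trajectory while all the others are held fixed. On a Markov chain, however, one transition can determine everything that follows it. We ask whether the guarantee can be strengthened to cover these consequences, with no assumption on mixing. For well-conditioned generalized linear value functions and discount factor $1/2$, we show that the minimax error is
$$\widetilde\Theta\Big(\min\Big\{1,\ \sqrt{\frac dn}+\frac d{n\epsilon}+\frac{\beta d^{3/2}}{n\epsilon}+\frac{\eta\sqrt d}{\epsilon}\Big\}\Big)$$
after a burn-in that is also tight. Here $n$ is the trajectory length, $d$ the dimension, $\beta$ the curvature of the model and $\eta$ its misspecification. Thus the stronger privacy is free for well-specified linear models, whereas a constant amount of smooth nonlinearity multiplies the privacy term by $\sqrt d$ for every algorithm. The upper bound replays the trajectory backwards with an update that preserves one fixed Gaussian law, whichever states are visited. The lower bound shows that curvature can imitate misspecification.

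## 1 Introduction

Policy evaluation is a basic step in reinforcement learning, and its data, such as treatment records, are often sensitive. Zhao et al. [1] introduced private temporal difference (TD) learning with nonlinear value functions. Their notion, *differential privacy (DP) under state-action-state*, compares two lists of transitions that differ in one entry. They assume independent transitions and leave Markovian sampling open.

Markovian data change what this guarantee means. Suppose that one transition records an irreversible diagnosis, after which the chain stays in a different set of states. A noisy count of visits to that set satisfies DP under state-action-state and reveals the diagnosis. To hide the transition, we must compare two worlds that share a past, differ in that transition, and then each evolve according to the environment. We call this *downstream privacy*.

Known tools are expensive here. Group privacy must cover up to $n$ changed transitions. Alternatively, one can calibrate Gaussian noise to the distance between accurate estimates in the two worlds, which is about $d/\sqrt n$. This gives an error of about $d/(\epsilon\sqrt n)$ per coordinate and needs $n\gtrsim d^2/\epsilon^2$.

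We determine how far the guarantee of [1] can be pushed in this direction. Our contributions are as follows.

- We prove a lower bound for all downstream private algorithms. A smooth, exactly realizable nonlinear model can require $\widetilde\Omega(d^{3/2}/\epsilon)$ transitions. Misspecification of order $\epsilon/\sqrt d$ forces constant error at every trajectory length.
- We give a one-pass algorithm that matches the bound up to logarithmic factors, even on chains that never mix. For linear models, $\widetilde O(d/\epsilon)$ transitions suffice when the features are covered in $\widetilde O(d)$ steps. At constant curvature, the algorithm attains the optimal rate while also keeping the guarantee of [1].
- We show that the burn-in is the time needed to cover the features, divided by $\epsilon$.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathrm{TV}$ for total variation distance. The letters $c,C$ denote positive absolute constants. Tildes hide powers of $\log(n/\delta)$, and $\epsilon,\delta\in(0,1)$ throughout. For two laws, $\mu\approx_{\epsilon,\delta}\mu'$ means that $\mu(E)\le e^\epsilon\mu'(E)+\delta$ for all events $E$, and likewise with $\mu,\mu'$ exchanged. This relation is preserved by mixtures with common weights.

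## 2 Related Work

**Private Policy Evaluation.** Balle et al. [2] privatize Monte Carlo evaluation from many trajectories. Zhao et al. [1] obtain a stationarity bound of $\widetilde O(d^{1/8}/(n\epsilon)^{1/4})$. For empirical minimax objectives, later work gives $\widetilde O((\sqrt d/(n\epsilon))^{2/3})$ [3, 4] and a lower bound of $\Omega(\sqrt d/(n\epsilon))$ [3]. Gupta et al. [5] learn Markov chains under item-level and user-level DP. All these guarantees hold the unprotected data fixed. Without privacy, Duan and Wainwright [6] study how mixing and misspecification interact on a single path.

**Privacy for Correlated Data.** Downstream privacy is an instance of the Pufferfish framework [7], read causally as in [8]. The closest algorithms are the Wasserstein and Markov quilt mechanisms [9] and their extensions [10]. They calibrate noise to a transport distance or to the range of dependence. We instead construct a statistic whose law is almost unaffected by the consequences of the secret. We know of no earlier minimax rate for policy evaluation under such a notion.

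**Techniques.** Our update adapts the exact subsampling idea of the Zig-Zag sampler [11]. Reverse replay as a way to remove Markovian bias appears in [12]. We also use contraction of iterates [13] and propose-test-release [14]. The lower bound draws on fingerprinting [15], moment matching [16], a property of uniform dither [17] and the private Assouad method [18]. We prove every version that we need.

## 3 Preliminaries

### 3.1 Policy Evaluation

A fixed policy induces a kernel $P(\mathrm dr,s'\mid s)$ on a countable state space, with rewards in $[-1,1]$. Actions matter only through this kernel, so we record transitions as $\xi_i=(s_i,r_i,s_{i+1})$, $i\le n$, starting from a fixed $s_1$. The normalized value function is
$$V(s)=(1-\gamma)\,\mathbb E\Big[\sum_{i\ge1}\gamma^{i-1}r_i\ \Big|\ s_1=s\Big].$$

Our first assumption describes the model, which is public. Linear approximation is the case $\beta=0$.

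**Assumption 3.1 (Model).** $V_\theta(s)=g(\phi(s)^\top\theta)$, where $\phi(s)\in\mathbb R^d$ and $\|\phi(s)\|\le1$. The link $g$ is $C^2$, with $g(0)=0$, $g'(0)=1$, $|g''|\le\beta\le1/32$, and $g''=0$ outside $[-2,2]$.

The second assumption bounds the misspecification.

**Assumption 3.2 (Approximate realizability).** Some $\theta^*$ satisfies $|\phi(s)^\top\theta^*|\le1$ and $|V(s)-V_{\theta^*}(s)|\le\eta$ for all $s$.

For the last assumption, cut the trajectory after each transition independently with probability $1-\gamma$, and call the pieces *segments*. Let $x_l$ be the first state of segment $l$, let $y_l$ be its last reward, and put $\phi_l=\phi(x_l)$. Segment lengths are geometric, so
$$\mathbb E[y_l\mid x_1,y_1,\dots,x_{l-1},y_{l-1},x_l]=V(x_l).\tag{1}$$
A block of $\tau$ consecutive segments is *covered* if
$$\frac{\tau}{\kappa d}I\preceq\sum_l\phi_l\phi_l^\top\preceq\frac{\kappa\tau}{d}I .$$

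**Assumption 3.3 (Coverage).** From every starting state, the first $\tau$ segments are covered with probability at least $1/2$.

This plays the role of the strong concavity assumption in [1], and it allows reducible chains. Our assumptions imply $\kappa\ge1$, $\tau\ge d$ and $\|\theta^*\|\le\sqrt{\kappa d}$. Let $\mathcal P$ be the class of pairs $(P,\theta^*)$ satisfying Assumptions 3.2 and 3.3.

### 3.2 Differential Privacy

**Definition 3.1 (DP under state-action-state [1]).** $\mathcal A(S)\approx_{\epsilon,\delta}\mathcal A(S')$ whenever the lists $S,S'$ differ in one transition.

For a path $\xi_{1:i}$, let $\mathcal A_P(\xi_{1:i})$ be the law of the output when the remaining $n-i$ transitions are drawn from $P$.

**Definition 3.2 (Downstream privacy).** For every kernel $P$ in $\mathcal P$, every $i\le n$, every path $\xi_{1:i-1}$, and any two transitions $\xi_i,\xi_i'$ leaving its last state,
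$$\mathcal A_P(\xi_{1:i-1},\xi_i)\approx_{\epsilon,\delta}\mathcal A_P(\xi_{1:i-1},\xi_i').$$

The adversary may therefore know both the environment and the entire past. Unlike Definition 3.1, the guarantee is relative to $\mathcal P$. Our algorithm satisfies it for arbitrary paths, while our lower bound uses only paths of positive probability.

## 4 Algorithm

An accurate estimator can leak through the law of its error, because that law depends on the features and reward variances encountered. We remove this dependence by using a particular random step.

For $u\in(0,1)$ and $|b|\le1/2$, let
$$Q(b,u)=\begin{cases}\log\dfrac{2u}{1-b},&u\le\frac{1-b}2,\\[2mm] \log\dfrac{1+b}{2(1-u)},&u>\frac{1-b}2.\end{cases}$$
Extend $Q(\cdot,u)$ continuously to $\mathbb R$ with slope 1. This function has two useful properties.

- If $U$ is uniform and $|b|\le1/2$, then $Q(b,U)$ is a standard exponential variable times an independent sign of mean $b$.
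- For every $u$, the map $Q(\cdot,u)$ is continuous, with slopes in $[2/3,2]$.

Define the residual $D(t,y)=(y-g(t))/g'(t)$. For independent uniform variables $U_l$, define the update
$$T_l(z)=z+h\,Q\big(D(\phi_l^\top z,y_l)/8,\ U_l\big)\,\phi_l .$$
Given any $\bar\beta\ge\beta$, set
$$\iota=\lceil10\log(n/\delta)\rceil,\qquad J=16\lceil2\iota/\epsilon\rceil,\qquad B=\Big\lfloor\frac{(1-\gamma)n}{2J\tau}\Big\rfloor,\qquad m=JB\tau,$$
$$h=\frac{2^{11}\kappa d\iota}{m},\qquad \Gamma=3h+3\sqrt{mh}\,(\eta+8\bar\beta h\iota).$$

> **Algorithm 1: Private Reverse Replay**
>
> 1. Cut the trajectory into segments. If fewer than $m$ are complete, output $0$.
> 2. Group the first $m$ segments into $J$ consecutive epochs, each made of $B$ blocks of $\tau$ segments. An epoch is *good* if at least $B/4$ of its blocks are covered, and *bad* otherwise.
> 3. Let $N$ be the number of bad epochs. If $N+\mathrm{Lap}(2/\epsilon)>J/16$, output $0$.
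> 4. Set $z_{m+1}=0$. For $l=m,\dots,1$, set $z_l=T_l(z_{l+1})$.
> 5. Output the projection $\hat\theta$ of $z_1+\mathcal N(0,\Gamma^2\iota\epsilon^{-2}I)$ onto the ball of radius $\sqrt{\kappa d}$.

## 5 Theoretical Results

The guarantees for Algorithm 1 hold under the burn-in condition
$$(1-\gamma)n\ge C\kappa^2\tau\iota^2/\epsilon.\tag{2}$$

### 5.1 Privacy Analysis

**Theorem 5.1 (Privacy).** Under Assumption 3.1 and (2), Algorithm 1 is $(\epsilon,\delta)$-downstream private. If $\bar\beta=1$, it is also $(\epsilon,\delta)$-DP under state-action-state on all inputs.

*Proof sketch.* For a well-specified linear model, the update averaged over the reward preserves $\mathcal N(\theta^*,8hI)$ up to a negligible tail error. This holds for every feature and every reward law. Replaying a long future therefore produces an iterate with the same law in both worlds. The protected segment moves this iterate by at most $h$, and the shared past is nonexpansive. If the future is short, then either the past erases it or step 3 rejects. Curvature and misspecification add a displacement that $\Gamma$ covers. The full proof is in Appendix A.

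### 5.2 Utility Analysis

**Utility Metric.** We use $\operatorname{err}(\theta)=\|\theta-\theta^*\|/\sqrt d$. For constant $\kappa$, this is equivalent to the root mean square of $V_\theta-V_{\theta^*}$ on any covered block.

**Theorem 5.2 (Utility).** Under Assumptions 3.1–3.3 and (2), with $\bar n=(1-\gamma)n$,
$$\mathbb E\operatorname{err}(\hat\theta)\le\widetilde O\Big(\sqrt{\frac{\kappa d}{\bar n}}+\frac{\kappa d}{\bar n\epsilon}+\frac{\bar\beta(\kappa d)^{3/2}}{\bar n\epsilon}+\frac{\eta\sqrt{\kappa d}}{\epsilon}\Big).$$

The next theorem shows that all four terms and the burn-in are necessary.

**Theorem 5.3 (Lower bound).** Let $\gamma=1/2$, $\kappa=64$, $d\ge C$, $\min\{n,\tau\}\ge Cd\log d$, $\beta,\eta\in[0,1/32]$ and $\delta\le\epsilon/\sqrt d$. There is a model on $4d+1$ states, satisfying Assumption 3.1, for which every $(\epsilon,\delta)$-downstream private algorithm has
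$$\mathcal E:=\sup_{\mathcal P}\mathbb E\operatorname{err}(\hat\theta)\ge c\min\Big\{1,\ \sqrt{\frac dn}+\frac d{n\epsilon}+\frac{\beta d^{3/2}}{n\epsilon\log n}+\frac{\eta\sqrt d}{\epsilon}\Big\}.$$
Moreover, $\mathcal E\ge1/32$ if $n\le\tau/(96\epsilon)$.

The proofs are in Appendices B and C.

**Discussion.** The proof of the first two terms changes only rewards, so it applies under Definition 3.1 as well. For well-specified linear models, hiding the consequences therefore costs nothing in rate beyond logarithms once (2) holds. The third term is specific to downstream privacy. Under Definition 3.1, noisy reward sums learn our hard instances with error $\widetilde O(\sqrt{d/n}+d/(n\epsilon))$.

The bound also applies to the objective of [1], the mean squared projected Bellman error (MSPBE). In our realizable instances, the expected TD error is $V_{\theta^*}-V_\theta$, which lies in the tangent space of the model on each recurrent class. On either class, therefore, $\mathrm{MSPBE}\asymp\operatorname{err}^2$ and $\|\nabla\mathrm{MSPBE}\|\asymp\operatorname{err}/\sqrt d$. For constant $\beta$ and $n\ge d^{3/2}/\epsilon$, the gradient norm is thus $\widetilde\Omega(d/(n\epsilon))$.

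## 6 Conclusions

A transition can be hidden together with all its consequences, even on a chain that never forgets it. Well-specified linear models pay nothing in rate for this, while curvature multiplies the privacy term by $\sqrt d$.

Three questions remain. Our upper bound covers generalized linear models rather than arbitrary networks. Our hard link depends on $n$, so a particular activation may be easier. Finally, we have not determined the optimal dependence on $\gamma$ and $\kappa$, or the gain available under rapid mixing.

## A Proof of Theorem 5.1

For $C$ large enough, (2) gives $\bar n/4\le m\le\bar n/2$ and
$$B\ge8\iota,\qquad 16h\iota\le1,\qquad h\lceil\log_2\tau\rceil\kappa\tau/d\le1.\tag{3}$$
Call an event *negligible* if its probability is $O(n^2e^{-\iota})=O(\delta n^{-8})$. Write $\mathcal N_*=\mathcal N(\theta^*,8hI)$.

By Chernoff's bound, step 1 aborts with probability at most $e^{-m/4}$, independently of the data. This is negligible. When the future is drawn from $P$, we may therefore extend the trajectory indefinitely and ignore the abort. By Assumption 3.3 and Azuma's inequality, an epoch generated by $P$ from any state is bad with probability at most $e^{-B/8}\le e^{-\iota}$.

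We use three lemmas, proved in Appendix D. The first two hold for arbitrary data.

**Lemma A.1 (One step).** Let $\Delta=z-w$. Then $T_l(z)-T_l(w)=(I-a\phi_l\phi_l^\top)\Delta$ for some $a\in[h/16,h]$. For every real $e$,
$$\|T_l(z)-T_l(w)-e\phi_l\|^2\le\|\Delta\|^2-\tfrac h{16}(\phi_l^\top\Delta)^2+\tfrac{16}he^2.\tag{4}$$
Changing $y_l$ within $[-1,1]$ moves $T_l(z)$ by at most $h$.

**Lemma A.2 (Forgetting).** A composition of consecutive updates that contains $J/4$ good epochs is $e^{-\iota}$-Lipschitz. Outside a negligible event depending only on $(U_l)$, we have $|Q(0,U_l)|\le\iota$ and $\|z_l\|\le8\iota\sqrt{mh}$ for all $l\le m$.

**Lemma A.3 (A long future).** Suppose that segments $k+1,\dots,m$ are generated by a kernel in $\mathcal P$ from an arbitrary, possibly random, state. Suppose also that they contain $J/4$ whole epochs. Then, without using $U_1,\dots,U_k$, one can couple the run with $Z\sim\mathcal N_*$ so that, outside a negligible event,
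$$\|z_{k+1}-Z\|\le R:=h+\tfrac{16}{15}\sqrt{mh}\,(\eta+8\beta h\iota).$$

*Proof of Theorem 5.1.* Adding $\mathrm{Lap}(2/\epsilon)$ to a count of sensitivity 1 is $\epsilon/2$-DP. Adding Gaussian noise of variance greater than $8\Gamma^2\log(2.5/\delta)/\epsilon^2$ to a vector of sensitivity $\Gamma$ is $(\epsilon/2,\delta/2)$-DP [19, Theorems 3.6 and A.1]. Since $n\ge C$, the negligible events contribute at most $\delta/2$. It thus suffices to couple the two worlds so that, outside a negligible event,
$$|N-N'|\le1\quad\text{and}\quad\|z_1-z_1'\|\le\Gamma.\tag{5}$$

Fix the objects in Definition 3.2 and condition on the first $i-1$ cutting decisions. These determine the index $k$ of the segment containing transition $i$. If $k>m$, the two outputs have the same law.

Otherwise, $(x_l,y_l)_{l<k}$ and $x_k$ are fixed and common to both worlds, and the segments after $k$ are generated by $P$. Let $j$ be the epoch containing segment $k$, and let $N_0$ count the bad epochs before $j$. Outside a negligible event, all epochs after $j$ are good, so $N,N'\in\{N_0,N_0+1\}$.

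**Case (a): $N_0\ge J/8$.** In both worlds, step 3 outputs $0$ except with probability $e^{-\iota}$. Privacy follows directly.

**Case (b): $N_0<J/8$ and $j>J/2$.** Use the same $(U_l)$ in both worlds. The common maps $T_{k-1},\dots,T_1$ contain at least $J/4$ good epochs. Lemma A.2 gives $\|z_1-z_1'\|\le16\iota\sqrt{mh}\,e^{-\iota}\le h$.

**Case (c): $N_0<J/8$ and $j\le J/2$.** Apply Lemma A.3 in each world. The vectors $Z,Z'$ have the same law, so we can couple the worlds with $Z=Z'$ and then draw common $U_1,\dots,U_k$. This gives $\|z_{k+1}-z_{k+1}'\|\le2R$. The two $k$-th updates differ only in $y_k$, and the remaining updates are identical. Lemma A.1 gives $\|z_1-z_1'\|\le2R+h\le\Gamma$.

This proves downstream privacy.

Now let $\bar\beta=1$, and run the algorithm on two neighbouring lists with the same cuts and the same $(U_l)$. At most one pair $(x_k,y_k)$ differs, so $|N-N'|\le1$. By (7) below, $|D(t,y)|\le1+\frac98|t|$. On the event of Lemma A.2, either version of update $k$ moves the common iterate by at most
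$$h\big(\iota+\tfrac14(1+9\iota\sqrt{mh})\big)\le4h\iota\sqrt{mh}.$$
The remaining updates are nonexpansive. Hence $\|z_1-z_1'\|\le8h\iota\sqrt{mh}\le\Gamma$, and (5) holds. ∎

## B Proof of Theorem 5.2

Outside a negligible event, $N=0$, step 3 passes, and the conclusion of Lemma A.3 holds with $k=0$. The final projection does not increase the distance to $\theta^*$, and the error never exceeds $2\sqrt\kappa$. Therefore
$$\mathbb E\operatorname{err}(\hat\theta)\le\sqrt{8h}+R/\sqrt d+\Gamma\sqrt\iota/\epsilon+O(\sqrt\kappa\,n^{-8}).$$
Substituting $h=\widetilde O(\kappa d/\bar n)$ and $mh=\widetilde O(\kappa d)$ gives the claim. ∎

## C Proof of Theorem 5.3

We again state three lemmas, proved in Appendix D. For $v\in[-0.3,0.3]^d$, let $\mathbb P_v$ be the law of $n$ independent pairs $(j,y)$, where $j$ is uniform on $[d]$, $y\in\{\pm1\}$ and $\mathbb E[y\mid j]=2v_j$.

**Lemma C.1 (Hybrid bound).** Let $\mathcal A$ be downstream private with $\delta\le\epsilon$. Let $P$ be a kernel in $\mathcal P$, and let $P'$ be any kernel with $P'(\cdot\mid s)\ll P(\cdot\mid s)$. The output laws under $P$ and $P'$ are within total variation
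$$3\epsilon\sum_{i\le n}\mathbb E_{P'}\,\mathrm{TV}\big(P(\cdot\mid s_i),P'(\cdot\mid s_i)\big).$$

**Lemma C.2 (Moment matching).** Let $\zeta,\zeta'$ each have independent coordinates in $[-\rho,\rho]$. Suppose that $\zeta_j$ and $\zeta_j'$ have equal moments of all orders below $k$. If $\|v\|_\infty+\rho\le0.3$ and $\rho^2\le kd/(256n)$, then
$$\mathrm{TV}(\mathbb E\,\mathbb P_{v+\zeta},\ \mathbb E\,\mathbb P_{v+\zeta'})\le2d\,2^{-k}.$$

**Lemma C.3 (Fingerprinting).** Let $d\ge800^2$ and $0<\alpha\le1/16$. Let $\mu_p$, for $p\in[1/8,3/16]^d$, be laws on $\mathbb R^d$ such that $\mu_p\approx_{2\epsilon,\,20\epsilon/\sqrt d}\mu_{p'}$ whenever $\|p-p'\|_\infty\le\alpha$. Then
$$\sup_p\ \mathbb E_{\hat\theta\sim\mu_p}\|\hat\theta-p\|/\sqrt d\ge c\min\{1,\alpha\sqrt d/\epsilon\}.$$

*Proof of Theorem 5.3.*

**The model.** The states are the initial state $o$ and the triples $(X,j,\sigma)$, where $X\in\{\mathsf A,\mathsf B\}$, $j\in[d]$ and $\sigma=\pm1$. We call $X$ the component. The features are
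$$\phi(o)=0,\qquad\phi(\mathsf A,j,\sigma)=\sigma e_j/4,\qquad\phi(\mathsf B,j,\sigma)=\sigma e_j.$$
Put $k=\lceil\log_2(2n^2)\rceil$ and $\lambda=1/\lceil8\sqrt{kn/d}\,\rceil$. Since $n\ge Cd\log d$, we have $k\le n/d$. Let $g$ be the odd function with
$$g(t)=t+\frac{\beta\lambda^2}{120}\sin^3\Big(\frac{2\pi(t-1/16)}{\lambda}\Big)\qquad\text{for }t\in[1/16,17/16],$$
and $g(t)=t$ for all other $t\ge0$. It is $C^2$ because $1/\lambda$ is an integer. Since $|(\sin^3)''|\le3$ and $12\pi^2<120$, Assumption 3.1 holds.

**The environments.** An environment is specified by $v^{\mathsf A},v^{\mathsf B}\in[-0.3,0.3]^d$ and $q\in\{1,8/\tau\}$.

- At $o$, the reward is $0$. With probability $q$ the chain moves to a uniformly random triple, and otherwise it stays.
- At $(X,j,\sigma)$, the reward is $\pm1$ with mean $2\sigma v_j^X$. Independently, the chain moves to a uniformly random state of component $X$.

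Future signs are uniform and $\gamma=1/2$, so $V(o)=0$ and $V(X,j,\sigma)=\sigma v_j^X$. Thus Assumption 3.2 holds with $\theta^*=\theta$ whenever
$$\theta\in[1/16,1/4]^d,\qquad v^{\mathsf A}=\theta/4,\qquad\|v^{\mathsf B}-g(\theta)\|_\infty\le\eta,\tag{6}$$
where $g$ acts coordinatewise.

To check Assumption 3.3, note that the chain leaves $o$ within $\lceil\tau/2\rceil$ transitions except with probability $e^{-4}$. After it leaves, the indices $j$ are independent and uniform. By Chernoff's bound and $\tau\ge Cd\log d$, with probability at least $1/2$ every index begins between $\tau/(4d)$ and $2\tau/d$ of the first $\tau$ segments. These segments are then covered with $\kappa=64$.

**Step 1: the first two terms.** Take $q=1$, $\theta\in\{1/8,1/8+\Delta\}^d$ with $\Delta\le1/8$, and $v^{\mathsf B}=g(\theta)$. Changing $\theta_j$ affects only rewards at states with index $j$. At those states, the reward law changes by at most $2\Delta$ in total variation and $25\Delta^2$ in KL divergence. At each time, the index is $j$ with probability at most $1/d$.

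By Pinsker's inequality and Lemma C.1, the two output laws are within total variation
$$\min\{4\Delta\sqrt{n/d},\ 6\epsilon n\Delta/d\}.$$
This is at most $1/2$ for $\Delta=\min\{\frac18,\max\{\frac18\sqrt{d/n},\frac d{12n\epsilon}\}\}$. Under the uniform prior, each coordinate therefore has mean absolute error at least $\Delta/4$. Since $\|\cdot\|/\sqrt d\ge\|\cdot\|_1/d$, we obtain $\mathcal E\ge\Delta/4$.

**Step 2: the burn-in.** Take $q=8/\tau$, and let $P'$ agree with $P$ except that $o$ is absorbing. If $n\le\tau/(96\epsilon)$, Lemma C.1 puts the output within total variation $1/4$ of its law under $P'$. That law does not depend on $\theta$. So the outputs for $\theta=\frac18\mathbf 1$ and $\theta=\frac14\mathbf 1$ are within $1/2$ of each other, which gives $\mathcal E\ge1/32$.

**Step 3: curvature imitates misspecification.** Let $\alpha=\eta+\beta\lambda^2/120\le1/16$. By Step 1, we may assume $n\epsilon\ge d$ and $\alpha>0$. Take $q=1$.

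Given the component $X$, the trajectory can be simulated from a sample of $\mathbb P_{v^X}$ by drawing independent signs $\sigma$ and setting $r=\sigma y$. The conditional output law is therefore $\mathcal A_X\mathbb P_{v^X}$ for a fixed Markov kernel $\mathcal A_X$. Apply Definition 3.2 to the first transition and average over the entry states. This gives
$$\mathcal A_{\mathsf A}\mathbb P_{v^{\mathsf A}}\approx_{\epsilon,\delta}\mathcal A_{\mathsf B}\mathbb P_{v^{\mathsf B}}\qquad\text{whenever (6) holds.}$$

Let $S$ be a sum of $k$ independent uniform variables on $[-\frac12,\frac12]$. Let $f$ be its density, which is continuous, and let $\Pi$ be the law of $\lambda S$. Let $\Pi_u$ put mass $f(u+i)$ at $\lambda(u+i)$ for $i\in\mathbb Z$. This is the conditional law of $\lambda S$ given $S\equiv u\pmod1$.

For $l<k$, each monomial in the expansion of $S^l$ omits some summand. That summand makes $S\bmod1$ uniform and independent of the monomial. So $\Pi_u$ and $\Pi$ have the same moments of all orders below $k$. This holds for almost every $u$, and by continuity for every $u$. Both laws are supported in $[-\rho,\rho]$, where $\rho=k\lambda/2$ satisfies $\rho^2\le kd/(256n)\le1/256$.

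With $\zeta\sim\Pi^{\otimes d}$, define
$$\mu_p=\mathcal A_{\mathsf A}\,\mathbb E\,\mathbb P_{(p+\zeta)/4},\qquad\nu_p=\mathcal A_{\mathsf B}\,\mathbb E\,\mathbb P_{p+\zeta}.$$
Take $p,p'\in[1/8,3/16]^d$ with $p'=p+\alpha w$ and $\|w\|_\infty\le1$. Choose $u_j$ such that
$$\sin^3\big(2\pi((p_j-1/16)/\lambda+u_j)\big)=w_j.$$
Draw $\zeta_j'\sim\Pi_{u_j}$ independently and set $\theta=p+\zeta'$. Then $\theta\in[1/16,1/4]^d$ and $g(\theta)=\theta+\beta\lambda^2w/120$ for every outcome. Hence (6) holds with
$$v^{\mathsf A}=(p+\zeta')/4,\qquad v^{\mathsf B}=g(\theta)+\eta w=p'+\zeta'.$$

Average the privacy relation over $\zeta'$. By Lemma C.2, replacing $\zeta'$ with $\zeta$ changes each side by at most $d/n^2\le\epsilon/\sqrt d$ in total variation. It follows that
$$\mu_p\approx_{\epsilon,\,5\epsilon/\sqrt d}\nu_{p'}.$$
Taking $w=0$ gives the same relation between $\mu_{p'}$ and $\nu_{p'}$. Chaining the two relations yields $\mu_p\approx_{2\epsilon,\,20\epsilon/\sqrt d}\mu_{p'}$.

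**Step 4: conclusion.** Component $\mathsf A$ has probability $1/2$, and $\mathbb E\|\zeta\|/\sqrt d\le\lambda\sqrt{k/12}\le\sqrt{d/n}$. Thus
$$\mathbb E_{\mu_p}\|\hat\theta-p\|/\sqrt d\le2\mathcal E+\sqrt{d/n}\le34\,\mathcal E,$$
where the last inequality uses Step 1. Lemma C.3 now gives $\mathcal E\ge c\min\{1,\alpha\sqrt d/\epsilon\}$. Since $\lambda^2\ge cd/(n\log n)$, combining this with Step 1 proves the theorem. ∎

## D Proof of Technical Lemmas

### D.1 Proof of Lemma A.1

Assumption 3.1 gives $|g'-1|\le1/16$ everywhere and $|g|\le17/8$ on $[-2,2]$. Since $\partial_tD=-1-(y-g)g''/(g')^2$, for $|y|\le1$ we have
$$-\partial_tD\in[7/8,9/8],\qquad|\partial_yD|\le16/15,\qquad D(0,y)=y.\tag{7}$$
Together with the slopes of $Q$, this gives the formula with $a\in[h/16,h]$ and the claim about $y_l$.

For (4), put $t=\phi_l^\top\Delta$. Since $\|\phi_l\|\le1$ and $a\le1$,
$$\|\Delta-(at+e)\phi_l\|^2\le\|\Delta\|^2-2t(at+e)+\frac{(at+e)^2}a=\|\Delta\|^2-at^2+\frac{e^2}a.\qquad∎$$

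### D.2 Proof of Lemma A.2

Number the segments of a covered block $0,\dots,\tau-1$ in the order of processing. Let $\Delta_l$ be the difference between two runs before step $l$. Put $t_l=\phi_l^\top\Delta_l$ and $t_l^0=\phi_l^\top\Delta_0$. Lemma A.1 gives $t^0=(I+LA)t$, where $A$ is diagonal with entries in $[0,h]$ and $L$ is the strictly lower triangular part of the Gram matrix $M=(\phi_l^\top\phi_{l'})$.

Group the entries of $L$ by the highest binary digit in which $l$ and $l'$ differ. Each group consists of submatrices of $M$ with disjoint rows and disjoint columns. Hence
$$\|L\|\le\lceil\log_2\tau\rceil\,\|M\|\le\lceil\log_2\tau\rceil\,\kappa\tau/d.$$
By (3), $\|t^0\|\le2\|t\|$. Summing (4) with $e=0$ and using coverage gives
$$\|\Delta_\tau\|^2\le\Big(1-\frac{h\tau}{64\kappa d}\Big)\|\Delta_0\|^2.$$
All other updates are nonexpansive, and $J/4$ good epochs contain at least $m/(16\tau)$ covered blocks. The Lipschitz constant is therefore at most $\exp(-hm/(2^{11}\kappa d))=e^{-\iota}$.

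The variable $Q(0,U_l)$ is standard Laplace, so all $|Q(0,U_l)|\le\iota$ except with probability $me^{-\iota}$. On this event, $T_l(0)+e_l\phi_l=0$ for some $|e_l|\le2h\iota$. Applying (4) with $w=0$ at every step gives $\|z_l\|^2\le64mh\iota^2$. ∎

### D.3 Proof of Lemma A.3

**An ideal update.** Let $T_l^\circ$ be $T_l$ with $D$ replaced by
$$D_l^\circ(t,y)=\phi_l^\top\theta^*-t+\frac{y-V(x_l)}{g'(t)}.$$
Taylor's theorem and Assumption 3.2 give
$$|D(t,y)-D_l^\circ(t,y)|\le\tfrac{16}{15}\big(\eta+\tfrac\beta2(t-\phi_l^\top\theta^*)^2\big).\tag{8}$$

**Invariance.** Fix $x_l$ and write $\phi=\phi_l$. Let $Z\sim\mathcal N_*$, $U_l$ and $y_l\in[-1,1]$ be independent, with $\mathbb Ey_l=V(x_l)$. We claim that
$$\mathrm{TV}\big(\mathrm{Law}(T_l^\circ(Z)),\ \mathcal N_*\big)\le2e^{-\iota}.\tag{9}$$

Take a smooth, compactly supported $f$ with $0\le f\le1$. Let $f_\pm(z)=\mathbb Ef(z\pm hE\phi)$, where $E$ is standard exponential. Integration by parts in $E$ gives $f_\pm\mp h\,\phi^\top\nabla f_\pm=f$. With $W=\phi^\top(Z-\theta^*)$, Gaussian integration by parts gives $\mathbb E[Wf_\pm(Z)]=8h\,\mathbb E[\phi^\top\nabla f_\pm(Z)]$. Combining the two identities,
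$$\mathbb E\Big[\frac{1-W/8}2f_+(Z)+\frac{1+W/8}2f_-(Z)\Big]=\mathbb Ef(Z).\tag{10}$$

If $|W|\le1$, then $b=D_l^\circ(\phi^\top Z,y_l)/8$ satisfies $|b|\le1/2$ and $\mathbb E[b\mid Z]=-W/8$. In that case, the bracket in (10) equals $\mathbb E[f(T_l^\circ(Z))\mid Z]$. If $|W|>1$, the two quantities differ by at most $1+|W|/16\le2|W|$. By (3), $W$ is a centred Gaussian of variance at most $8h\le1/(2\iota)$. Hence $\mathbb E[2|W|\mathbf 1_{|W|>1}]\le2e^{-\iota}$, which proves (9).

**Backward induction.** Draw $w_{m+1}\sim\mathcal N_*$ independently of everything else, and set $w_l=T_l^\circ(w_{l+1})$. Let $\mathcal F_l$ be generated by $(x_j,y_j)_{j<l}$ and $x_l$. We claim that for $k<l\le m+1$, almost surely,
$$\mathrm{TV}\big(\mathrm{Law}(w_l\mid\mathcal F_l),\ \mathcal N_*\big)\le2(m+1-l)e^{-\iota}.\tag{11}$$

This is immediate for $l=m+1$. Assume it for $l+1$. The pair $(x_l,y_l)$ is $\mathcal F_{l+1}$-measurable, and $U_l$ is independent of $(\mathcal F_{l+1},w_{l+1})$. So, given $\mathcal F_{l+1}$, the law of $w_l$ is within $2(m-l)e^{-\iota}$ of the law of $T_l^\circ(Z)$ for an independent $Z\sim\mathcal N_*$. Averaging conditionally on $\mathcal F_l$ and using (1) and (9) proves (11).

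**Comparison with the algorithm.** By (11) and the Gaussian tail bound, outside a negligible event,
$$\big(\phi_l^\top(w_{l+1}-\theta^*)\big)^2\le16h\iota\qquad\text{for all }k<l\le m.$$
By (8), we then have $w_l=T_l(w_{l+1})+e_l\phi_l$ with $|e_l|\le\frac h4\cdot\frac{16}{15}(\eta+8\beta h\iota)$. Let $\tilde z$ be the result of applying $T_m,\dots,T_{k+1}$ to $w_{m+1}$. Summing (4) gives
$$\|\tilde z-w_{k+1}\|\le\tfrac{16}{15}\sqrt{mh}\,(\eta+8\beta h\iota).$$

Outside a negligible event, the $J/4$ whole epochs are good. Also $\mathbb E\|w_{m+1}\|\le2\sqrt{\kappa d}$, so by Markov's inequality $\|w_{m+1}\|\le he^\iota$ outside a negligible event. Lemma A.2 then gives $\|z_{k+1}-\tilde z\|\le h$. Finally, (11) lets us couple $w_{k+1}$ with $Z\sim\mathcal N_*$ so that they agree outside a negligible event. ∎

### D.4 Proof of Lemma C.1

Let $H_i$ be the output law when the first $i$ transitions follow $P'$ and the rest follow $P$. Condition on the first $i-1$ transitions. Then $H_{i-1}$ and $H_i$ are mixtures of the laws $\mathcal A_P(\xi_{1:i-1},\xi_i)$, with weights $P(\cdot\mid s_i)$ and $P'(\cdot\mid s_i)$ respectively. Any two of these laws are within total variation $e^\epsilon-1+\delta\le3\epsilon$. Coupling the weights maximally and summing over $i$ proves the lemma. ∎

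### D.5 Proof of Lemma C.2

Condition on the sequence of indices, and let $n_j$ count the occurrences of $j$. Both mixtures are then products over $j$. Relative to $\mathbb P_v$, factor $j$ has density $\mathbb E_\zeta\prod_{i\le n_j}(1+\zeta_jX_i)$, where
$$X_i=\frac{2(y_i-2v_j)}{1-4v_j^2}.$$
Under $\mathbb P_v$, the $X_i$ are independent and centred, with variance at most 7.

Distinct products of the $X_i$ are orthogonal, and the terms of degree below $k$ agree in the two densities. So the squared $L^2$ distance between the densities is at most $4\sum_{l\ge k}\binom{n_j}l(7\rho^2)^l$. Since $\mathbb E\binom{n_j}l\le(en/(dl))^l$, the expectation of this bound is at most $4\sum_{l\ge k}4^{-l}$. By Cauchy–Schwarz, each factor contributes at most $2\cdot2^{-k}$ to the total variation. Summing over $j$ proves the lemma. ∎

### D.6 Proof of Lemma C.3

Let $K=\lfloor\min\{1/(16\alpha),\sqrt d/(800\epsilon)\}\rfloor\ge1$. Suppose that $\mathbb E_{\mu_p}\|\hat\theta-p\|\le\alpha K\sqrt d/12$ for every $p$. It suffices to derive a contradiction.

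Draw $a$ uniformly from $[-1,1]^d$. Given $a$, draw $X_1,\dots,X_K\in\{\pm1\}^d$ with independent entries and mean $a$, and let $\bar X$ be their average. Put $p=\frac5{32}\mathbf 1+\frac{\alpha K}2\bar X$ and draw $\hat\theta\sim\mu_p$. Let $\hat x$ be $\frac2{\alpha K}(\hat\theta-\frac5{32}\mathbf 1)$ clipped to $[-1,1]^d$.

Then $\mathbb E\|\hat x-\bar X\|\le\sqrt d/6$ and $\mathbb E\|\bar X\|^2\ge d/3$. The uniform prior gives $\mathbb E[a\mid X_1,\dots,X_K]=K\bar X/(K+2)$. Therefore
$$\sum_i\mathbb E\langle\hat x,X_i-a\rangle=\frac{2K}{K+2}\,\mathbb E\langle\hat x,\bar X\rangle\ge\frac d9.\tag{12}$$

Fix $i$ and let $Y=\langle\hat x,X_i-a\rangle$. Define $Y'$ in the same way, but compute $\hat x$ with $X_i$ replaced by a copy that is conditionally independent given $a$. Then $\mathbb EY'=0$, $\mathbb E|Y'|\le\sqrt d$ and $|Y|,|Y'|\le2d$.

The replacement moves $p$ by at most $\alpha$ in each coordinate, so $\mathrm{Law}(Y)\approx_{2\epsilon,\,20\epsilon/\sqrt d}\mathrm{Law}(Y')$. Integrating the tails of the positive and negative parts gives
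$$\mathbb EY\le(e^{2\epsilon}-1)\sqrt d+4d\cdot\frac{20\epsilon}{\sqrt d}\le87\epsilon\sqrt d.$$
The left side of (12) is thus at most $87d/800<d/9$, a contradiction. ∎
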